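# Staggered Foster-Lyapunov partitions and the iteration complexity of time aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed time aggregation can split the state space of a Markov decision process (MDP) into geometrically growing level sets of a Foster-Lyapunov function. The position of these sets depends on a free constant. We ask what happens when the constant changes between iterations. Consider a finite average cost MDP with costs in $[0,1]$, a reference state reachable under every policy, and a Lyapunov function with non-positive drift under every action outside a set well inside the first subset. Let $\Gamma$ bound that function and the mean time to reach the reference state. Suppose that each iteration solves the time aggregated problem and then optimises each subset exactly. With a fixed constant, a fixed accuracy can require $\Omega(\Gamma)$ iterations. If the constant alternates between $C$ and $C/\sqrt e$, accuracy $\delta$ is reached in $O(\ln\Gamma\,\ln(\Gamma/\delta))$ iterations, and an optimal policy in $O(\ln^2\Gamma)$ iterations per state-action pair. At fixed accuracy, no sequence of constants in $[1/e,1]$ improves on the order $\ln^2\Gamma$. The bounds count iterations, not arithmetic operations.

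*Keywords:* Markov decision processes, time aggregation, Foster's stochastic stability conditions, domain decomposition, iteration complexity

## 1. Introduction

The known guarantees for policy iteration deteriorate with the time that the controlled process takes to regenerate. Under the average cost criterion, the method can need exponentially many iterations (Fearnley, 2010). If some state is reached in mean time at most $H$ under all policies, it needs $O(H\ln H)$ iterations per state-action pair (Akian & Gaubert, 2013; see also Feinberg & Huang, 2013). This bound builds on the analysis of discounted problems by Ye (2011) and Hansen et al. (2013), and it is weak for heavily loaded systems, where $H$ is large.

Decomposition methods do more work locally in the hope of needing fewer system-wide steps. Dean & Lin (1995) alternate between solving regions of the state space and updating their boundary values. This is a form of the Schwarz method, whose probabilistic interpretation is due to Lions (1988). Rates for overlapping Schwarz methods in deterministic optimal control are given by Na et al. (2022). For discounted MDPs on a prescribed partition with large enough diameter, Shihab (2026) shows that the number of communication rounds is proportional to the effective horizon.

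Time aggregation (Cao et al., 2002) optimises exactly on part of the state space through an embedded semi-Markov model. Arruda & Fragoso (2015) combined it with policy improvement on the remaining states. Alexandre et al. (2025) distributed the computation over many subsets, and embedded the process in the *frontier* states through which the subsets are entered. They proposed the subsets $\{e^{l-1}\le Cg<e^l\}$, where $g$ is a Foster-Lyapunov function and $C$ is an arbitrary constant. They proved finite convergence, without a rate.

This paper asks whether $C$ should stay fixed. We show that it should not, provided that each subset is optimised exactly rather than improved once. Let $\Gamma$ bound both $H$ and $g$. A fixed partition can need $\Omega(\Gamma)$ iterations to reach a fixed accuracy. Alternating with the same partition shifted by half a subset reduces this to $O(\ln^2\Gamma)$, which is the exact worst-case order. The upper bound needs only non-positive drift under every action outside a set well inside the first subset. No bound on the jumps is required. To our knowledge, it is the first iteration bound under a drift condition of this kind that is polylogarithmic in $H$ for a decomposition method. It counts system-wide steps, and an iteration costs more than one of policy iteration.

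The proof has two parts. First, a trajectory can cross one boundary many times, but it cannot keep crossing the boundaries of two staggered partitions in turn. This is a many-level relative of the upcrossing inequality of Dubins (1962). Second, the average cost changes at every iteration and perturbs all the local problems. We show that $O(\ln\Gamma)$ iterations still do at least as well as one approximate step of the method of Dinkelbach (1967). That part uses the parametric shortest path formulation of Bertsekas (1998) and a potential function due to Radzik (1998). Exact termination follows from Ye's action elimination argument.

Section 2 states the problem, and Section 3 introduces the staggered partitions. Section 4 presents the algorithm and its iteration bound. Section 5 proves the lower bounds, Section 6 applies the results to a queue, and Section 7 concludes.

## 2. Problem statement

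Consider an MDP with finite state space $S$, finite action sets $A(i)$, transition probabilities $p^a_{ij}$ and costs $f(i,a)\in[0,1]$. Let $n_A=\sum_i|A(i)|$. We write $\mathcal L$ or $d$ for stationary policies, and $\pi$ for policies that may depend on the history.

We assume throughout that a *reference state* $z$ is reachable from every state under every stationary policy. This holds for any $z$ when all policies are irreducible. Each $\mathcal L$ then has an average cost $\eta^{\mathcal L}$ independent of the initial state, and we seek $\eta^*=\min_{\mathcal L}\eta^{\mathcal L}$. Put

$$\tau=\min\{t\ge1:X_t=z\},\qquad H=\max_{i\in S}\max_\pi E_i^\pi[\tau].$$

**Assumption 1 (Weak Foster condition).** There are a function $g:S\to\mathbb Z_+$ and a set $S_1\ni z$ such that

$$\sum_{j\in S}p^a_{ij}\,g(j)\le g(i),\qquad i\notin S_1,\ a\in A(i).\tag{1}$$

This is implied by Assumption 1 of Alexandre et al. (2025), which requires strictly negative drift. Our bounds are stated in terms of

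$$\Gamma=\max\{2,\ H,\ \max_i g(i)\}.$$

If $S_1=\{z\}$ and the drift is at most $-\epsilon$ elsewhere, then $H\le1+\max_i g(i)/\epsilon$.

To allow for a larger set $S_1$, let $D$ be the supremum of $E_j^\pi[g(X_\theta)]$ over states $j\in S_1\setminus\{z\}$, policies $\pi$ and stopping times $\theta\le\tau$. Put $D=0$ if $S_1=\{z\}$. By Dynkin's formula, $D\le\max_{S_1}g+b\nu$. Here $b\ge0$ bounds the drift of $g$ on $S_1$, and $\nu$ bounds the mean number of visits to $S_1$ before $\tau$.

### 2.1. Regenerative cycles

We use the following standard result (Bertsekas & Tsitsiklis, 1991). Suppose that every stationary policy in a finite total cost problem terminates almost surely. Then the optimal value over all policies is the unique solution of the optimality equation. Any stationary policy that attains the minima in that equation is optimal from every state. In particular, $H$ is finite.

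For real $\eta$, define

$$J^\pi_\eta(i)=E^\pi_i\Big[\sum_{t=0}^{\tau-1}\big(f(X_t,a_t)-\eta\big)\Big],\qquad W_\eta(i)=\min_\pi J^\pi_\eta(i).$$

For $\eta'\le\eta$ we have

$$J^\pi_\eta\le J^\pi_{\eta'}\le J^\pi_\eta+H(\eta-\eta'),\qquad W_\eta\le W_{\eta'}\le W_\eta+H(\eta-\eta').\tag{2}$$

The renewal-reward theorem gives $J^{\mathcal L}_\eta(z)=(\eta^{\mathcal L}-\eta)E^{\mathcal L}_z[\tau]$. Hence $V^*=W_{\eta^*}$ solves the average cost optimality equation, with $V^*(z)=0$.

The *cycle profit* $\phi^\pi(\eta)=-J^\pi_\eta(z)$ is affine in $\eta$, with slope $T^\pi=E_z^\pi[\tau]\in[1,H]$. Its maximum $G(\eta)=\max_\pi\phi^\pi(\eta)=-W_\eta(z)$ satisfies

$$\eta-\eta^*\le G(\eta)\le H(\eta-\eta^*),\qquad\eta\ge\eta^*.\tag{3}$$

## 3. A staggered partitioning approach

**Definition 1 (Staggered Foster-Lyapunov partitions).** Fix a ratio $\rho\in(1,e]$. For $C>0$, let $\mathcal P(C)$ be the partition of $S$ into

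$$B_1=\{i:Cg(i)<\rho\},\qquad B_l=\{i:\rho^{l-1}\le Cg(i)<\rho^l\},\quad l\ge2.$$

Given $C\in(0,1]$ with $CD\le1/2$, the *staggered sequence* is $\mathcal P_k=\mathcal P(C)$ for even $k$, and $\mathcal P_k=\mathcal P(C/\sqrt\rho)$ for odd $k$.

For $\rho=e$, $\mathcal P(C)$ is the partition in Definition 2 of Alexandre et al. (2025). The condition $CD\le1/2$ places $S_1\setminus\{z\}$ well inside the first subset, and it is automatic when $S_1=\{z\}$. The *frontier* of a partition consists of the states that can be entered in one step from another subset under some action.

### 3.1. Semi-regenerative trajectories under staggered partitions

For $X_0=i\ne z$, let $\sigma_k$ be the first time at which the process reaches $z$ or leaves the subset of $\mathcal P_k$ that contains $i$. Define the substochastic *exit matrices*

$$Q^{\mathcal L}_k(i,j)=P_i^{\mathcal L}(X_{\sigma_k}=j),\qquad i,j\ne z.$$

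The next lemma shows that these contract at a rate that does not depend on the MDP.

**Lemma 1.** *Let Assumption 1 hold, let $\mathcal P_k$ be the staggered sequence, and put $\gamma=1/\cosh(\frac14\ln\rho)$. Any product of $K$ exit matrices whose indices alternate in parity has row sums at most $2\Gamma\gamma^K$. The factors may belong to different policies.*

*Proof.* Put $q=\sqrt\rho$, so that $\gamma=2\sqrt q/(1+q)$ and $q^{-1/2}\le\gamma<1$. Define

$$B^m=\{i:Cg(i)<q^{m+1}\}\quad(m=1,2),\qquad B^m=\{i:q^{m-1}\le Cg(i)<q^{m+1}\}\quad(m\ge3).$$

The sets with odd $m$ form $\mathcal P(C)$, and those with even $m$ form $\mathcal P(C/q)$. Let

$$\ell_m(y)=q^{-m/2}y+q^{m/2},$$

and define $w_k(i)=\ell_m(Cg(i))$, where $B^m$ is the subset of $\mathcal P_k$ that contains $i$.

We have $\ell_m(y)\le\ell_{m+2}(y)$ exactly when $y\le q^{m+1}$. Hence $w_k(i)$ is the minimum of $\ell_{m'}(Cg(i))$ over all $m'\ge1$ with the parity of $m$. In particular, $1\le w_k\le\Gamma+q\le2\Gamma$. Since $w_k$ depends only on the parity of $k$, it suffices to prove

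$$Q_k^{\mathcal L}w_{k+1}\le\gamma w_k\qquad\text{for all }k\text{ and }\mathcal L.\tag{4}$$

The affine function $\ell_{m+1}-\gamma\ell_m$ vanishes at $q^{m+1}$ and is non-increasing. Likewise, $\ell_{m-1}-\gamma\ell_m$ vanishes at $q^{m-1}$ and is non-decreasing. A state outside $B^m$ has either $Cg\ge q^{m+1}$, or $Cg<q^{m-1}$ with $m\ge3$. Therefore, for $B^m\in\mathcal P_k$,

$$w_{k+1}(j)\le\gamma\,\ell_m(Cg(j)),\qquad j\notin B^m.\tag{5}$$

Fix $i\in B^m\setminus\{z\}$ and write $h=Q_k^{\mathcal L}w_{k+1}$. Every state of $S_1\setminus\{z\}$ has $Cg\le CD\le1/2$, so these states lie in $B^1$ and $B^2$ only.

If $m\ge3$, then $g(X_t)$ is a bounded supermartingale up to time $\sigma_k$. By (5) and optional stopping,

$$h(i)\le\gamma E_i\big[\ell_m(Cg(X_{\sigma_k}))\big]\le\gamma\,\ell_m(Cg(i)).$$

If $m\le2$, every state $j\notin B^m$ has $Cg(j)\ge q^{m+1}$. Thus $w_{k+1}(j)\le\ell_{m+1}(Cg(j))\le2q^{-(m+1)/2}Cg(j)$. For $i\in S_1$ this gives

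$$h(i)\le2q^{-(m+1)/2}CD\le q^{-1}\le\gamma\,\ell_m(Cg(i)).$$

For $i\notin S_1$, let $\theta$ be the earlier of $\sigma_k$ and the first visit to $S_1$. The last display, (5) and the strong Markov property give $h(i)\le\gamma E_i[\ell_m(Cg(X_\theta))]$. By (1), this is at most $\gamma\ell_m(Cg(i))$, which proves (4). ∎

**Remark 1.** Alexandre et al. (2025, Theorem 7) motivate their partition by an exponential bound on the stationary tail of $g$. We do not use that bound, and it needs more than Foster's condition. Take $g(i)=i$ on $\{0,1,2,4,8,\dots\}$. Let $0$ move to $1$, and let $i\ge1$ move to $2i$ with probability $1/4$ and to $0$ otherwise. The drift away from $0$ is at most $-1/2$, yet the stationary probability of $i\ge1$ is proportional to $i^{-2}$. Lemma 1 gives a justification of geometric subsets that allows such jumps.

## 4. A staggered time aggregation algorithm

Algorithm 1 follows the simultaneous (multi-cluster) variant of Alexandre et al. (2025), with two changes. The partition alternates, and each subset is solved to optimality for its boundary values.

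---

**Algorithm 1** Staggered two-phase time aggregation

Choose any stationary policy $d_0$. For $k=0,1,2,\dots$:

1. Let $F_k$ consist of $z$ and the frontier of $\mathcal P_k$. Fix the actions of $d_k$ outside $F_k$, and solve the constrained average cost problem by time aggregation on $F_k$. Let $(\eta_k,V_k)$ solve its optimality equation, with $V_k(z)=0$. Let $\mathcal L_k$ attain the minima in that equation.

2. For each $B\in\mathcal P_k$ independently, put $B'=B\setminus\{z\}$ and solve
$$U_k(i)=\min_{a\in A(i)}\Big\{f(i,a)-\eta_k+\sum_{j\in B'}p^a_{ij}U_k(j)+\sum_{j\notin B'}p^a_{ij}V_k(j)\Big\},\quad i\in B'.\tag{6}$$
Let $d_{k+1}(i)$ attain the minimum, keeping $\mathcal L_k(i)$ in a tie. Put $d_{k+1}(z)=\mathcal L_k(z)$.

3. If $d_{k+1}=\mathcal L_k$, stop.

---

Step 2 uses only $\eta_k$ and the values of $V_k$ on $F_k$. If the algorithm stops, then $U_k=V_k$ on $S\setminus\{z\}$. In that case $V_k$ solves the unconstrained optimality equation and $\mathcal L_k$ is optimal. For the analysis, we let the iterations continue indefinitely.

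### 4.1. Convergence rate of Algorithm 1

In this subsection Assumption 1 holds and $\mathcal P_k$ is the staggered sequence. Put

$$K=\left\lceil\frac{\ln(16\Gamma^3)}{\ln(1/\gamma)}\right\rceil,\qquad N=\left\lceil\frac{\ln(2\Gamma^3)}{\ln(9/4)}\right\rceil,\qquad\kappa=2\Gamma\gamma^K\le\frac1{8\Gamma^2}.$$

Since $\ln(1/\gamma)\ge(\ln\rho)^2/33$ for $\rho\le e$, we have $K=O((\ln\rho)^{-2}\ln\Gamma)$ and $N=O(\ln\Gamma)$.

**Lemma 2.** *For every $k$:*

*(i) $V_k=J^{\mathcal L_k}_{\eta_k}\le J^{d_k}_{\eta_k}$. Moreover, $\phi^\pi(\eta_k)\le0$ for every $\pi$ that follows $\mathcal L_k$ from time $1$ onwards.*

*(ii) For $i\ne z$,*

$$J^{d_{k+1}}_{\eta_k}(i)\le U_k(i)=\min_\pi E^\pi_i\Big[\sum_{t<\sigma_k}\big(f(X_t,a_t)-\eta_k\big)+V_k(X_{\sigma_k})\Big]\le V_k(i).$$

*(iii) $\eta_{k+1}\le\eta_k$.*

*Proof.* Since $V_k(z)=0$, the equation solved in Step 1 is also the optimality equation of the constrained total cost problem with parameter $\eta_k$. That problem admits $d_k$ and allows every action at $z$. This proves (i).

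Eq. (6) is the optimality equation of the minimisation in (ii), in which $\mathcal L_k$ has value $V_k$. Hence $U_k\le V_k$. Substituting this into (6) gives, with $a=d_{k+1}(i)$,

$$U_k(i)\ge f(i,a)-\eta_k+\sum_{j\ne z}p^a_{ij}U_k(j).$$

Iterating this inequality proves (ii).

Finally, $d_{k+1}(z)=\mathcal L_k(z)$ and (ii) give $J^{d_{k+1}}_{\eta_k}(z)\le V_k(z)=0$. Thus $\eta_{k+1}\le\eta^{d_{k+1}}\le\eta_k$. ∎

We measure progress by

$$\delta_k=\eta_k-\eta^*,\qquad\varepsilon_k=V_k-W_{\eta_k}\ge0\ \text{ on }S\setminus\{z\},\qquad M_k=\delta_k+\|\varepsilon_k\|_\infty/H.$$

**Lemma 3.** *The sequence $M_k$ is non-increasing, $M_0\le2$, and $M_{k+K}\le\delta_k+\kappa M_k$.*

*Proof.* Let $Q_k$ be the exit matrix of $\mathcal P_k$ under a stationary policy that attains $W_{\eta_k}$. Using this policy in Lemma 2(ii) gives $U_k-W_{\eta_k}\le Q_k\varepsilon_k$. Lemma 2 and (2) give

$$V_{k+1}\le J^{d_{k+1}}_{\eta_{k+1}}\le U_k+H(\delta_k-\delta_{k+1}),\qquad W_{\eta_{k+1}}\ge W_{\eta_k}.$$

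Consequently,

$$\varepsilon_{k+1}\le Q_k\varepsilon_k+H(\delta_k-\delta_{k+1}).$$

As $Q_k$ is substochastic, $M_{k+1}\le M_k$. Iterating $K$ times and applying Lemma 1 yields

$$\|\varepsilon_{k+K}\|_\infty\le\kappa\|\varepsilon_k\|_\infty+H(\delta_k-\delta_{k+K}),$$

which gives the last claim. Finally, $\delta_0\le1$, $V_0\le H(1-\eta_0)$ and $W_{\eta_0}\ge-H\eta_0$, so $M_0\le2$. ∎

It remains to make $\delta_k$ small. The recursion above does not suffice, because it multiplies each change of the average cost by $H$. We therefore compare whole regenerative cycles. For $\eta>\eta^*$, let

$$R(\eta)=\sup\big\{T^\pi:\ \phi^\pi(\eta)\ge\tfrac34G(\eta)\big\}\in[1,H].$$

**Lemma 4.** *If $\delta_k>0$ and $\kappa\|\varepsilon_k\|_\infty\le G(\eta_k)/4$, then*

$$\eta_{k+K}\le\eta_k-\frac{3\,G(\eta_k)}{4\,R(\eta_k)}.$$

*Proof.* Define the line $\Lambda(\eta)=\frac34G(\eta_k)-R(\eta_k)(\eta_k-\eta)$. For any policy $\pi$ and any $\eta'\le\eta\le\eta_k$, we claim that

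$$\phi^\pi(\eta)\ge\Lambda(\eta)\quad\Longrightarrow\quad\phi^\pi(\eta')\ge\Lambda(\eta').\tag{7}$$

Indeed, if $T^\pi>R(\eta_k)$, the premise gives $\phi^\pi(\eta_k)\ge\Lambda(\eta_k)=\frac34G(\eta_k)$, contrary to the definition of $R$. So the slope of $\phi^\pi$ is at most that of $\Lambda$, and (7) follows.

Start the process at $z$ and put $\theta_0=1$. For $0\le s<K$, let $\theta_{s+1}$ be the first time $t\ge\theta_s$ at which $X_t=z$ or $X_t$ lies outside the subset of $\mathcal P_{k+K-1-s}$ that contains $X_{\theta_s}$. All these times are at most $\tau$.

Let $\hat{\mathcal L}$ be a stationary policy that attains $W_{\eta_k}$. For $0\le r\le K$, let $\pi_r$ follow $\hat{\mathcal L}$ before time $\theta_{K-r}$, and $\mathcal L_{k+r}$ from then on. We prove by induction that

$$\phi^{\pi_r}(\eta_{k+r})\ge\Lambda(\eta_{k+r}).\tag{8}$$

For $r=0$, Lemma 1 gives

$$\phi^{\pi_0}(\eta_k)=G(\eta_k)-E^{\hat{\mathcal L}}_z\big[\varepsilon_k(X_{\theta_K});\,X_{\theta_K}\ne z\big]\ge G(\eta_k)-\kappa\|\varepsilon_k\|_\infty\ge\Lambda(\eta_k).$$

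Suppose that (8) holds for some $r<K$, and put $j=k+r$ and $\theta=\theta_{K-r-1}$. Let $\pi'$ follow $\hat{\mathcal L}$ before time $\theta$, and $d_{j+1}$ from then on. The policies $\pi_r$, $\pi'$ and $\pi_{r+1}$ agree before $\theta$.

Condition on $X_\theta=i\ne z$. The policy $\pi_r$ then switches to $\mathcal L_j$ when it exits the subset of $\mathcal P_j$ that contains $i$. By Lemma 2(ii), its remaining cost at parameter $\eta_j$ is at least $U_j(i)\ge J^{d_{j+1}}_{\eta_j}(i)$. Hence

$$\phi^{\pi'}(\eta_j)\ge\phi^{\pi_r}(\eta_j)\ge\Lambda(\eta_j).$$

By (7), $\phi^{\pi'}(\eta_{j+1})\ge\Lambda(\eta_{j+1})$. By Lemma 2(i), replacing $d_{j+1}$ with $\mathcal L_{j+1}$ after time $\theta$ does not reduce the profit at $\eta_{j+1}$. This proves (8) for $r+1$.

The policy $\pi_K$ follows $\mathcal L_{k+K}$ from time $1$. Lemma 2(i) and (8) therefore give $\Lambda(\eta_{k+K})\le0$, as required. ∎

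**Theorem 5.** *Let Assumption 1 hold, and run Algorithm 1 from any policy with the staggered sequence of Definition 1. Put $\bar K=(N+1)K=O((\ln\rho)^{-2}\ln^2\Gamma)$.*

*(i) For $0<\delta\le1$, we have $\eta_k-\eta^*\le\delta$ whenever*

$$k\ge\bar K\left\lceil\frac{\ln(2/\delta)}{\ln\Gamma}\right\rceil=O\!\left(\frac{\ln\Gamma\,\ln(\Gamma/\delta)}{(\ln\rho)^2}\right).$$

*(ii) The algorithm stops with an optimal policy at an iteration $k\le3\bar K(n_A-|S|)$.*

*The implied constants are absolute.*

*Proof.* We first show that

$$M_{k+\bar K}\le M_k/\Gamma\qquad\text{for all }k.\tag{9}$$

Write $M=M_k$, and let $\eta^{(r)}=\eta_{k+rK}$, $G_r=G(\eta^{(r)})$ and $R_r=R(\eta^{(r)})$. Suppose that $\delta_{k+NK}>M/(2\Gamma)$. For every $r\le N$, Lemma 3 and (3) then give

$$\kappa\|\varepsilon_{k+rK}\|_\infty\le\kappa HM\le\frac M{8\Gamma}\le\frac{G_r}4 .$$

Lemma 4 applies, so $\eta^{(r)}-\eta^{(r+1)}\ge3G_r/(4R_r)$. For $r<N$, any policy with $\phi^\pi(\eta^{(r+1)})\ge\frac34G_{r+1}$ satisfies

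$$G_r\ge\phi^\pi(\eta^{(r)})\ge\tfrac34G_{r+1}+T^\pi\,\frac{3G_r}{4R_r}.$$

Taking the supremum over such policies yields $G_{r+1}/G_r+R_{r+1}/R_r\le4/3$. The arithmetic-geometric mean inequality gives $G_{r+1}R_{r+1}\le\frac49G_rR_r$. By (3),

$$\delta_{k+NK}\le G_NR_N\le(4/9)^NH^2\delta_k\le\frac M{2\Gamma},$$

which is a contradiction. Thus $\delta_{k+NK}\le M/(2\Gamma)$, and Lemma 3 gives $M_{k+\bar K}\le M/(2\Gamma)+\kappa M\le M/\Gamma$. This proves (9). Part (i) follows because $\delta_k\le M_k$ and $M_0\le2$.

For (ii), define the reduced costs

$$\Delta(i,a)=f(i,a)-\eta^*+\sum_jp^a_{ij}V^*(j)-V^*(i)\ge0,\qquad\Delta_k=\max_i\Delta(i,\mathcal L_k(i)).$$

Telescoping gives

$$J^{\mathcal L_k}_{\eta^*}(i)-V^*(i)=E_i^{\mathcal L_k}\Big[\sum_{t<\tau}\Delta(X_t,a_t)\Big].\tag{10}$$

At $i=z$, the left side equals $\delta_kE^{\mathcal L_k}_z[\tau]$, so $\delta_k\le\Delta_k$. For $i\ne z$, (2) and (10) give $\varepsilon_k(i)\le H\Delta_k+H\delta_k$. Hence $M_k\le3\Delta_k$.

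Conversely, by (2), the left side of (10) is at most $\|\varepsilon_k\|_\infty+H\delta_k=HM_k$ at every state. The right side is at least $\Delta(i,\mathcal L_k(i))$. Hence $\Delta_k\le\Gamma M_k$.

For $j\ge k+3\bar K$, (9) now gives

$$\Delta_j\le\Gamma M_j\le M_k/\Gamma^2\le\tfrac34\Delta_k.$$

If $\Delta_k>0$, the state-action pair that attains it is never used from iteration $k+3\bar K$ onwards. At most $n_A-|S|$ pairs have positive reduced cost. Therefore $\Delta_k=0$ for some $k\le3\bar K(n_A-|S|)$. At that iteration $\eta_k=\eta^*$, $V_k=V^*$ and $d_{k+1}=\mathcal L_k$. ∎

**Remark 2 (Discounted costs).** Suppose that $S_1=\{z\}$ and $g(z)=0$. Given a discount factor $\beta<1$, replace $p^a_{ij}$ by $\beta p^a_{ij}+(1-\beta)\mathbf 1\{j=z\}$. This preserves (1) and does not increase $H$. If $(\eta,V)$ solves the new average cost optimality equation with $V(z)=0$, then $V+\eta/(1-\beta)$ solves the discounted one. Theorem 5(ii) thus gives a discount-optimal policy within a number of iterations that does not depend on $\beta$.

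## 5. Lower bounds

We now run Algorithm 1 with other sequences of partitions. In both examples, $S_1=\{z\}$, $g(z)=0$, every policy is irreducible, and the drift is strictly negative away from $z$. The examples therefore also satisfy the assumptions of Alexandre et al. (2025).

### 5.1. Fixed partitions and narrow subsets

**Theorem 6.** *Let $u<v$ be positive integers such that $n=\lfloor v/(8(v-u))\rfloor\ge1$. There are an MDP with $\Gamma=v$ and an initial policy with the following property. If every $\mathcal P_k$ keeps states with equal $g$ together and separates the levels $u$ and $v$, then $\eta_k-\eta^*\ge1/3$ for all $k<n$.*

*Proof.* Put $\alpha=2(v-u)/v$, so that $n\alpha\le1/4$. The states are $z$, $x_0,\dots,x_n$ and $y_1,\dots,y_n$. States with even index have $g=u$, and those with odd index have $g=v$. The cost is $0$ at $x_0$ and $1$ elsewhere. The transitions are as follows, with all remaining probability going to $z$.

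- The state $x_0$ stays put with probability $1-\alpha$.
- For $i\ge1$, $x_i$ moves to $y_i$ with probability $1-\alpha$.
- At $y_i$, the action *stop* leads to $z$. The action *pass* leads to $x_{i-1}$ with probability $1-\alpha$.
- From $z$, the process moves to $x_n$ with probability $1-\alpha/15$. Otherwise it moves to a uniformly chosen $x_i$.

From any state other than $z$, the expected next value of $g$ is at most $(1-\alpha)v=u-(v-u)$. The drift is thus at most $-1$. Also $H\le1+1/\alpha\le v$.

Let $d_0$ always stop. The state $y_i$ is entered only from $x_i$, which lies in the same subset, so Step 1 never changes its action. For $i\ge2$, the state $x_{i-1}$ lies in a different subset from $y_i$. Step 2 therefore switches $y_i$ to *pass* only if $V_k(x_{i-1})<0$. This is impossible when $\mathcal L_k$ stops at $y_{i-1}$, because all costs from $x_{i-1}$ until the return to $z$ then equal $1\ge\eta_k$. By induction, $\mathcal L_k$ stops at $y_i$ for all $i>k$.

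For $k<n$, a cycle thus reaches $x_0$ with probability at most $\alpha/15$, and then stays for mean time $1/\alpha$. Hence $\eta_k\ge14/15$.

If we always pass, a cycle reaches $x_0$ with probability at least $(1-\alpha)^{2n}\ge1/2$. Its mean length is at most $1+1/\alpha\le5/(4\alpha)$. The fraction of time spent at $x_0$ is then at least $2/5$, so $\eta^*\le3/5$. ∎

For a fixed partition $\mathcal P(C)$, take $v=\lceil\rho^l/C\rceil$ and $u=v-1$, with $l$ large. The algorithm then needs at least $\lfloor\Gamma/8\rfloor$ iterations.

The growth of the subsets matters as well. Suppose that two alternating partitions have thresholds $b$ and $b'>b$ on $g$, respectively. Both separate $u=\lceil b\rceil-1$ from $v=\lceil b'\rceil$, so the algorithm can need $\lfloor b'/(8(b'-b+2))\rfloor$ iterations. For staggered subsets of constant width, this is again linear in $\Gamma$.

**Remark 3.** If Step 2 is replaced by one ordinary policy improvement step, the proof applies even when $u$ and $v$ are not separated. Thus neither staggering nor exact local optimisation suffices alone.

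### 5.2. Arbitrary sequences of constants

**Theorem 7.** *Let $\rho=e$. For every $n\ge8$, there are an MDP with $\Gamma\le9^n$ and an initial policy with the following property. If $\mathcal P_k=\mathcal P(C_k)$ for any constants $C_k\in[1/e,1]$, chosen adaptively or not, then $\eta_k-\eta^*\ge1/3$ for all $k<n\lfloor n/2\rfloor$. Hence the order $\ln^2\Gamma$ in Theorem 5(i) cannot be improved at fixed accuracy $\delta<1/3$.*

*Proof.* There are $n$ lines. Line $j$ has a waiting state $\xi_j$ and states $x_{ji},y_{ji}$ for $1\le i\le n$. Put

$$c_j=1-j/n,\qquad t_j=3^{2n-j},\qquad\alpha=9^{-n}/n,\qquad g(\xi_j)=1,\qquad g(x_{ji})=g(y_{ji})=3^{i+1}.$$

The cost is $c_j$ at $\xi_j$ and $1$ at all other states. The transitions are as follows.

- The state $\xi_j$ moves to $z$ with probability $1/t_j$, and otherwise stays put.
- The state $x_{ji}$ moves to $y_{ji}$ with probability $1-\alpha$, and otherwise to $\xi_j$.
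- At $y_{ji}$, the action *wait* leads to $\xi_j$. The action *pass* leads to $x_{j,i-1}$, where $x_{j0}=z$.
- From $z$, a line $j$ is chosen uniformly. The process enters $x_{jn}$ with probability $1/2$, and otherwise a uniformly chosen $x_{ji}$.

The drift is negative away from $z$, and $H\le1+2n+t_1\le9^n$. For every admissible $C_k$, distinct positive values of $g$ lie in distinct subsets.

Let $d_0$ always wait. As before, Step 1 never changes the action at $y_{ji}$. Step 2 compares $V_k(\xi_j)=t_j(c_j-\eta_k)$ with $V_k(x_{j,i-1})$. If $i\ge2$ and $\mathcal L_k$ waits at $y_{j,i-1}$, then $V_k(x_{j,i-1})\ge V_k(\xi_j)$. It follows that:

(a) $y_{j1}$ can switch to *pass* in iteration $k$ only if $\eta_k<c_j$;

(b) for $i\ge2$, $y_{ji}$ can switch to *pass* in iteration $k$ only if $\mathcal L_k$ passes at $y_{j,i-1}$.

Let $k_j$ be the first $k$ such that $\mathcal L_k$ passes at $y_{j'n}$ for some $j'\ge j$. By (b), $k_1\ge n$.

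Suppose that $j<n$ and $k<k_j$. A cycle under $\mathcal L_k$ reaches $\xi_j$ with probability at least $1/(2n)$, and each waiting state with probability at most $1/n$. Only the states $\xi_{j+s}$ with $s\ge2$ have cost below $c_{j+1}$. Therefore

$$J^{\mathcal L_k}_{c_{j+1}}(z)\ge\frac{t_j}{n^2}\Big(\frac12-\sum_{s\ge2}(s-1)3^{-s}\Big)=\frac{t_j}{4n^2}>0,$$

which means that $\eta_k>c_{j+1}$. By (a), no policy $\mathcal L_k$ with $k\le k_j$ passes anywhere in lines $j+1,\dots,n$. By (b), $k_{j+1}\ge k_j+n$. Hence $k_j\ge jn$. Taking $j=\lfloor n/2\rfloor$ gives $\eta_k>\frac12-\frac1n\ge\frac38$ for all $k<n\lfloor n/2\rfloor$.

Finally, consider the policy that waits throughout line $n$ and passes in all other lines. Its mean cycle cost is at most $1+2n+n\alpha t_1\le2n+2$. Its mean cycle length is at least $t_n/n=3^n/n$. Thus $\eta^*\le n(2n+2)/3^n<1/24$. ∎

## 6. A queue management problem

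Consider one server and $n$ customer classes, each with a buffer of size $b\ge1$. The total arrival rate is $\lambda$ and the common service rate is $\mu\ge\lambda$, normalised so that $\lambda+\mu=1$. The controller decides which classes to admit and which non-empty class to serve. The costs are arbitrary numbers in $[0,1]$.

Let $z$ be the empty state and $g$ the total number of customers, with maximum $\bar g=nb$. Away from $z$, the drift of $g$ is at most $\lambda-\mu\le0$. Assumption 1 therefore holds with $S_1=\{z\}$, and we may take $C=1$. The function $g(2\bar g+1-g)$ has drift at most

$$2\lambda(\bar g-g)-2\mu(\bar g-g+1)\le-2\mu\le-1$$

away from $z$, so $\Gamma\le1+\bar g(\bar g+1)$.

Theorem 5 gives accuracy $\delta$ after

$$O\big((\ln\rho)^{-2}\ln(2nb)\ln(2nb/\delta)\big)$$

iterations, uniformly over all loads up to and including $\lambda=\mu$. By comparison, $H=b(b+1)$ for a single class at that load.

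Each level of $g$ contains at most $(b+1)^{n-1}$ states, and each subset contains at most $(\rho-1)nb+5$ levels. Every local problem thus involves at most a fraction $(\rho-1)n+5/(b+1)$ of the states. Since $g$ changes by at most one per step, the frontier lies in at most two levels of each subset. For large buffers, the ratio $\rho$ trades the size of the local problems against the bound on the number of iterations.

## 7. Concluding remarks

The free constant in a Foster-Lyapunov partition has a large effect once it is allowed to vary. With exact local optimisation, alternating it between two values takes the worst-case iteration count at fixed accuracy from at least linear in $\Gamma$ to order $\ln^2\Gamma$. Under the drift condition, geometric growth of the subsets makes repeated crossings unlikely, even when the stationary distribution has a heavy tail.

The results do not bound the total arithmetic work. Each iteration solves the frontier problem and the local problems exactly, and Assumption 1 alone does not make these small. We have also not shown that the dependence on $\delta$ and $\rho$ is optimal. These questions, together with inexact local solutions and numerical comparisons, remain open.
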